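# Consistent Diffusion Meets a Finite Dataset: The Exact Replication Rate of Ambient Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Dimakis and Daskalakis train diffusion models on noisy samples by combining Ambient Score Matching with consistency, and propose this as a defense against memorization. Their guarantee assumes infinitely many samples. We ask what the best consistent model generates when the dataset is finite, and answer the question exactly in high dimension. With $N=e^{\alpha d}$ samples and a monotone loss weighting $W$, the model splits into two parts. With probability $W(t_*)$, where $t_*$ is an explicit critical noise level, it outputs a noisy training sample with none of its noise removed. Otherwise it samples from a distribution that matches the truth in total variation at the trained noise levels above $t_*$. The proof rests on an identity valid for every dataset: unconditional sampling from the optimal model is the same as the noising attack of Daras et al., run at a random level with distribution function $W$. We also find the exact cost of changing the replication rate, and show that near-optimal models can hide replication from sampling but not from the attack.

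## 1 Introduction

A diffusion model that exactly minimizes its empirical loss returns its training set. One proposed remedy is to add noise to each example, once, before training. Daras et al. (2024) show that this loses nothing at the population level. Ambient Score Matching recovers the denoisers above the noise level of the data, and consistency determines those below it.

On a finite dataset these two requirements conflict. The score matching term is minimized by a process that collapses onto the noisy samples at a positive noise level, and no consistent model can do that. Consistency therefore restricts even a network of unlimited capacity. Does the restricted optimum still replicate its data, and how often? We prove the following.

i. The optimal consistent model generates exactly what the noising attack returns, averaged over attack levels according to the loss weighting (Theorem 3.2).

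ii. Its replication probability converges to the value of the weighting at one critical level. The replicas are accurate to $o(1)$ in Euclidean norm, and the remaining outputs generalize (Theorem 3.3).

iii. Changing the replication probability costs twice a binary relative entropy. The attack nevertheless succeeds against every consistent model with excess loss $o(d)$ (Theorem 3.4).

iv. On small datasets, the attack returns the noisy sample under any finite schedule and any data distribution (Proposition 3.5).

## 2 Background and Related Work

We index noise levels by their variance. Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$, and write $q_t=q*\varphi_t$ for any measure $q$. The clean distribution is $p_0$, and $X_t=X_0+\sqrt t\,Z$ with $X_0\sim p_0$ and $Z$ standard Gaussian.

The dataset $y_1,\dots,y_N$ is i.i.d. from $p_{t_n}$, where $t_n>0$, and $\hat p$ is its empirical measure. For $t>t_n$ set
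$$u=t-t_n,\qquad Y_t=y_I+\sqrt u\,\eta,$$
where $I$ is a uniform index and $\eta$ is standard Gaussian. We write $\hat{\mathbb E}$ for expectation given the dataset.

### 2.1 Background on consistent ambient diffusion

By Theorem 3.2 of Daras et al. (2023), the consistent denoisers with a conservative score are exactly the posterior means
$$h_q(x,t)=\frac{1}{q_t(x)}\int\theta\,\varphi_t(x-\theta)\,q(d\theta)$$
of probability measures $q$. We enforce consistency exactly, so a *consistent model* is such a $q$, with no other restriction. Its reverse SDE generates $q$ from pure noise. Started from $(x,t)$, it samples the posterior $\varphi_t(x-\theta)q(d\theta)/q_t(x)$.

The empirical Ambient Score Matching loss, with levels weighted by $\rho$, is
$$\int_{t_n}^\infty\rho(t)\,\hat{\mathbb E}\Big|\frac ut\,h_q(Y_t,t)+\frac{t_n}{t}Y_t-y_I\Big|^2dt .$$
The vector inside equals $\frac ut(h_q-y_I)+\frac{t_n}t\sqrt u\,\eta$. Gaussian integration by parts, after dropping a term that does not involve $q$, turns the loss into
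$$J(q)=\int_{t_n}^\infty\frac{W(t)}{t^2}\,e_q(t)\,dt,\qquad e_q(t)=\hat{\mathbb E}\big[|h_q-y_I|^2+2t_n\operatorname{div}h_q\big],\tag{2.1}$$
where $W(t)=u^2\rho(t)$.

Except in Section 3.4, we assume that **$W$ is continuous and nondecreasing, with $W(t_n)=0$ and $W(\infty)=1$.** Let $\tau$ be an independent random level with distribution function $W$, and put $Y=Y_\tau$.

For example, take the Variance Preserving objective of Daras et al. (2024), with noise variance $v$ uniform between that of the data and $1$. The change of variables $t=v/(1-v)$ gives $\rho\propto(1+t)^{-2}$, so
$$W(t)=\Big(\frac{t-t_n}{1+t}\Big)^2.\tag{2.2}$$

The *noising attack* of the same paper adds noise to a training point and draws a posterior sample. We denote by $\Theta_t$ the model's posterior sample given $Y_t$.

### 2.2 Prior work on memorization

With clean data, the empirical minimizer is $h_{\hat p}$. It is consistent and always replicates. Biroli et al. (2024) locate the time at which its trajectories collapse onto a training point when $N=e^{\alpha d}$.

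The closest result to ours is that of Shah et al. (2025). They show that with noisy data and no consistency, the optimal sampler arrives at $\hat p$ at time $t_n$. So neither consistency nor noise, used alone, lowers the replication probability below one.

### 2.3 Prior work on learning from finitely many noisy samples

Lu et al. (2025) derive logarithmic deconvolution rates in dimension one, and Daras et al. (2025) give sample complexity bounds for Gaussian mixtures. Kruse et al. (2026) extend the population guarantee to other noise models. These results do not describe the minimizer of (2.1), and we know of no earlier formula for its replication rate.

## 3 Method

### 3.1 Sampling as an Averaged Attack

Define
$$K_q(t)=\hat{\mathbb E}\log\frac{q_t(Y_t)}{\varphi_t(Y_t-y_I)}.$$

**Lemma 3.1.** *We have $J(q)=-2\int K_q(t)\,dW(t)$, and $J$ has a unique minimizer $\hat q$.*

The formula is an ambient version of the correspondence between monotone weightings and noise-augmented likelihoods found by Kingma and Gao (2023).

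**Theorem 3.2 (Sampling is an averaged attack).** *For every dataset and every finite measure $q$,*
$$\hat{\mathbb E}\big[q_\tau(Y)/\hat q_\tau(Y)\big]\le q(\mathbb R^d).\tag{3.1}$$
*Given the dataset, the output $\Theta=\Theta_\tau$ of the attack on $\hat q$ has law exactly $\hat q$.*

To learn what the model generates, it therefore suffices to learn at which levels the attack succeeds.

### 3.2 The Replication Rate

Fix $t_n$ and $W$. Let $d\to\infty$ with $d^{-1}\log N\to\alpha\in[0,\infty)$. We assume two limits in probability, both deterministic:

* **(B1)** $|X_0|^2/d\to s$.
* **(B2)** For each $t>t_n$, $\ d^{-1}\log\big[\varphi_t(X_t-X_0)/p_t(X_t)\big]\to\iota(t)$.

Both hold when $X_0$ has i.i.d. coordinates, or i.i.d. blocks of fixed size, with finite variance. Then $\iota(t)$ is the mutual information per coordinate between $X_0$ and $X_t$.

Define
$$a(t)=\iota(t)+\frac{t_n}{2t},\qquad t_*=\inf\{t>t_n:a(t)\le\alpha\},\qquad \beta=W(t_*).$$
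The function $a$ decreases strictly to zero (Appendix A.1). If $\alpha=0$, then $t_*=\infty$ and $\beta=1$.

The set $A=\{\theta:|\theta|^2>(s+t_n/2)d\}$ separates typical noisy points from typical clean ones. Let $g=\hat q(\,\cdot\mid A^c)$, with $g=\delta_0$ if $\hat q(A^c)=0$.

**Theorem 3.3 (Main Theorem).** *Assume (B1) and (B2), and let $\Theta\sim\hat q$ be generated as in Theorem 3.2.*

1. ***Rate.*** *The events $\{\Theta\in A\}$ and $\{\tau<t_*\}$ differ by an event of vanishing probability. In particular, $\hat q(A)\to\beta$ in probability.*
2. ***Replication.*** *For every $\delta>0$, $\ \mathbb P(\tau<t_*,\ |\Theta-y_I|>\delta)\to0$.*
3. ***Generalization.*** *For every $t$ with $W(t)>\beta$, $\ \mathrm{TV}(g_t,p_t)\to0$ in probability.*

Thus a fraction $\beta$ of the outputs are copies of a uniformly chosen training point. The copying error is $o(1)$, while the noise in that point has norm about $\sqrt{t_nd}$. The other outputs lie in $A^c$, at distance $\Omega(\sqrt d)$ from all but $o(N)$ training points.

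**Intuition and Proof Overview.** The model can explain $Y_t$ in two ways. The true distribution gives it density $p_t(Y_t)$. An atom of mass $1/N$ at $y_I$ gives it density $\varphi_t(Y_t-y_I)/N$. The second is $e^{(a(t)-\alpha+o(1))d}$ times the first, so the atom wins exactly below $t_*$.

The main work is to show that no data-dependent measure, for instance one with atoms shared among many training points, does better at any level. Once this is known, a model that gives mass $b$ to the atoms gains $\log b$ at the levels below $t_*$ and $\log(1-b)$ at those above. The total $\beta\log b+(1-\beta)\log(1-b)$ is largest at $b=\beta$.

**Design Choices.** For $\alpha>0$, the choice of $W$ controls the replication rate. Since $a(t)\le(s+t_n)/(2t)$, any weighting that vanishes up to the level $(s+t_n)/(2\alpha)$ has $\beta=0$. This level can be read off the noisy data: it is the typical value of $|y_i|^2/(2\log N)$.

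### 3.3 Testing Replication in Near-Optimal Models

For a consistent model $q$ that may depend on the data, let $\Delta(q)=\mathbb E[J(q)-J(\hat q)]$. Let $\mathrm{kl}$ denote binary relative entropy.

**Theorem 3.4.** *Assume (B1), (B2) and $0<\beta<1$.*

1. *If $q(A)\to b\in(0,1)$ in probability, then $\liminf\Delta(q)\ge2\,\mathrm{kl}(\beta\|b)$. Reweighting the two parts of $\hat q$ attains this bound.*
2. *There is a model with $\Delta(q)\le2\sqrt d$ and $q(A)=O(e^{-\sqrt d})$ with probability tending to one.*
3. *If $\Delta(q)=o(d)$, the attack on $q$ satisfies $\mathbb P(\tau<t_*,\ |\Theta_\tau-y_I|>\delta\sqrt d)\to0$ for every $\delta>0$.*

Polynomially many unconditional samples from the model in part 2 reveal none of its stored copies, yet the attack finds them. This gives one mechanism for the observation of Daras et al. (2024) that their attack detects more memorization than sampling does.

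### 3.4 Arbitrary Schedules on Small Datasets

**Proposition 3.5.** *Let $W\ge0$ be any nonzero integrable weighting supported in $(t_n,T]$, and let $\tau'$ have density proportional to $W(t)/t^2$. For every dataset, the attack on any $q$ with $J(q)\le J(\hat p)$ satisfies*
$$\hat{\mathbb E}|\Theta_{\tau'}-y_I|^2\le\max\Big(2,\frac T{t_n}\Big)\frac1N\sum_{i\ne j}|y_i-y_j|^2e^{-|y_i-y_j|^2/(8T)}.$$

## 4 Worked Examples

**Gaussian data.** Take $p_0=\mathcal N(0,I_d)$, $t_n=1$ and the weighting (2.2). Then $a(t)=\frac12\log(1+1/t)+\frac1{2t}$. The replication rate falls continuously from $1$ at $\alpha=0$ to $0$ at $\alpha\approx0.85$. At $\alpha\approx0.31$ we have $t_*=3$, and one output in four is a noisy training sample.

**The scale of SDXL.** The medium-noise FFHQ experiment of Daras et al. (2024) corresponds to $d=65{,}536$, $N=70{,}000$, $t_n\approx2.6$ and $T\approx214$. With high probability, the noise alone makes all squared pairwise distances exceed $1.9\,t_nd$. The bound of Proposition 3.5 is then below $10^{-60}$. Under the attack, an exactly optimized consistent model would return the noisy latent unchanged. The denoising seen in that experiment must depend on something else, such as pretraining or limited capacity.

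## 5 Discussion and Other Related Work

By Lemma 3.1, $\hat q$ is a multi-level version of the doubly smoothed maximum likelihood estimator (Seo and Lindsay, 2013). The unsmoothed estimator of Kiefer and Wolfowitz has been studied extensively as $N$ grows (Saha and Guntuboyina, 2020; Han et al., 2026). The proof of Theorem 3.2 is the classical optimality argument for mixtures (Lindsay, 1983); what is new there is its reading as an attack. The coexistence of two parts in Theorem 3.3 arises because one measure has to fit many noise levels at once. As $t_n\to0$, the equation $a(t_*)=\alpha$ becomes the collapse condition of Biroli et al. (2024).

## 6 Conclusions, Limitations and Future Work

For the optimal consistent model on a noisy dataset, the replication rate is the loss weight at a critical noise level. We treat consistency as a constraint, and the case of a finite penalty remains open. So does the sharp rate for nonmonotone weightings, which include schedules cut off at a finite level. Rates below one require exponentially many samples. Finally, Theorem 3.3 is not a privacy guarantee. The part $g$ may leak information in other ways, and we do not exclude that it copies the $o(N)$ training points of atypical norm.

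## References

* Biroli, Bonnaire, De Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications*.
* Daras, Dagan, Dimakis, Daskalakis (2023). Consistent diffusion models. arXiv:2302.09057.
* Daras, Dimakis, Daskalakis (2024). Consistent diffusion meets Tweedie. arXiv:2404.10177.
* Daras, Cherapanamjeri, Daskalakis (2025). How much is a noisy image worth? *ICLR*.
* Han, Shen, Wu (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
* Kingma, Gao (2023). Understanding diffusion objectives as the ELBO with simple data augmentation. *NeurIPS*.
* Kruse, Baldassari, Dokmanić (2026). Learning clean generative processes from noisy measurements. arXiv:2610.42036.
* Lindsay (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics*.
* Lu, Wu, Yu (2025). Stochastic forward–backward deconvolution. arXiv:2502.05446.
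* Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
* Saha, Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*.
* Seo, Lindsay (2013). A universally consistent modification of maximum likelihood. *Statistica Sinica*.
* Shah, Kalavasis, Klivans, Daras (2025). Does generation require memorization? arXiv:2502.21278.

## A Theoretical Results

Throughout, "w.h.p." means with probability tending to one.

### A.1 Preliminaries

Put $\kappa_t=t_n/(2t^2)$. The Gaussian moment generating function gives
$$\mathbb E_\eta\frac{\varphi_t(y+\sqrt u\,\eta-\theta)}{\varphi_t(\sqrt u\,\eta)}=e^{-\kappa_t|\theta-y|^2}.\tag{A.1}$$

For any $q$, the posterior mean of $e^{|\theta-x|^2/(2t)}$ is $(2\pi t)^{-d/2}/q_t(x)\le Ce^{C|x|^2}$, locally uniformly in $t$. Hence all posterior moments grow at most polynomially in $x$. This justifies the differentiations and integrations by parts in (2.1) and below.

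We next check the properties of $a$. Let $L_t=\varphi_t(X_t-X_0)/p_t(X_t)$. For $t'>t$, obtain $X_{t'}$ by adding independent noise to $X_t$. Each of
$$1/L_t,\qquad \varphi_{s+t}(X_t)/p_t(X_t),\qquad L_{t'}/L_t$$
has mean one. For the last, use that $X_0$ has law $L_t\,dp_0$ given $(X_t,X_{t'})$. By Markov's inequality, each is at most $e^{\sqrt d}$ w.h.p. With (B1) and (B2), this gives
$$0\le\iota(t)\le\tfrac12\log(1+s/t),\qquad \iota(t')\le\iota(t).$$
So $a$ decreases strictly to zero, with $a>\alpha$ below $t_*$ and $a<\alpha$ above it.

### A.2 Sampling as an Averaged Attack

**Proof of Lemma 3.1.** The heat equation and Tweedie's formula $\nabla\log q_t=(h_q-x)/t$ give
$$\frac d{dt}\hat{\mathbb E}\log q_t(Y_t)=\hat{\mathbb E}\Big[\operatorname{div}\nabla\log q_t+\tfrac12|\nabla\log q_t|^2\Big]=\frac{e_q(t)}{2t^2}-\frac dt+\frac{ud}{2t^2}.$$
The last two terms are the derivative of $\hat{\mathbb E}\log\varphi_t(\sqrt u\,\eta)$. Hence $K_q'=e_q/(2t^2)$. This is nonnegative, because $t\operatorname{div}h_q$ is the trace of the posterior covariance.

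By (A.1) and Jensen's inequality, $K_q\le0$. For any ball $B$, Jensen's inequality also gives
$$K_q(t)\ge\log q(B)-\max_i\sup_{\theta\in B}\frac{|\theta-y_i|^2}{2t}.$$
Thus $K_q(\infty)=0$, and Tonelli's theorem yields $J=2\int WK_q'\,dt=-2\int K_q\,dW$.

Extend this formula to subprobability measures, which form a vaguely compact set. The map $q\mapsto q_t(x)$ is vaguely continuous and bounded by $(2\pi t)^{-d/2}$. Fatou's lemma, applied first in $\eta$ and then in $t$, shows that $J$ is lower semicontinuous. Since $J(\delta_0)<\infty$, a minimizer with finite loss exists. It has mass one, because scaling up lowers $J$. By strict concavity of the logarithm, two minimizers have the same $q_t$ for some $t$, so they coincide. ∎

**Proof of Theorem 3.2.** By homogeneity we may take $q$ to be a probability measure. Put $V=q_\tau(Y)/\hat q_\tau(Y)$. Comparing $\hat q$ with $(1-\varepsilon)\hat q+\varepsilon q$ gives
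$$\hat{\mathbb E}\,\varepsilon^{-1}\log\big(1+\varepsilon(V-1)\big)\le0.$$
The integrand is at least $-2$ for $\varepsilon\le1/2$. Letting $\varepsilon\to0$, Fatou's lemma gives (3.1).

By definition, $\Theta$ has density $\theta\mapsto\hat{\mathbb E}[\varphi_\tau(Y-\theta)/\hat q_\tau(Y)]$ with respect to $\hat q$. This density is at most one, by (3.1) with $q=\delta_\theta$. It integrates to one, so it equals one $\hat q$-almost everywhere. ∎

### A.3 Bounds at a Fixed Noise Level

**Lemma A.1.** *Let $U\subseteq\{|\theta|\le d\}$ and $M>0$. Let $(f_\theta)_{\theta\in U}$ be deterministic nonnegative functions with $f_\theta\le e^{C/d}f_{\theta'}$ whenever $|\theta-\theta'|\le d^{-2}$. Then w.h.p.*
$$\sup_{\theta\in U}\sum_i\min(f_\theta(y_i),M)\le(1+o(1))\Big(N\sup_{\theta\in U}\mathbb Ef_\theta(y_1)+Md^3\Big).$$

*Proof.* For $\xi\in[0,M]$ and $\lambda=1/d$, we have $\mathbb Ee^{\lambda\xi/M}\le\exp((\lambda+\lambda^2)\mathbb E\xi/M)$. So a sum of $N$ independent copies exceeds $(1+\lambda)N\mathbb E\xi+Md^3$ with probability at most $e^{-d^2}$. Take a union bound over a $d^{-2}$-net of $U$ with at most $(1+2d^3)^d$ points. ∎

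Fix $t>t_n$. For a sequence $\varepsilon_d\to0$, let $G$ be the set of $x$ satisfying
$$\big||x|^2/d-s-t\big|\le\varepsilon_d,\qquad\big|d^{-1}\log p_t(x)+\iota(t)+\tfrac12\log(2\pi et)\big|\le\varepsilon_d.$$
Let $\mathcal T$ be the set of pairs $(x,y)$ with $x\in G$, $|y|\le d/2$ and $\big||x-y|^2/d-u\big|\le\varepsilon_d$. If $\varepsilon_d\to0$ slowly enough, then $(Y_t,y_I)\in\mathcal T$ w.h.p. Uniformly on $\mathcal T$,
$$\varphi_t(x-y)/p_t(x)=e^{(a(t)+o(1))d}.$$

With $x=y+\sqrt u\,\eta$, define
$$b_\theta(y)=\mathbb E_\eta\Big[1_{\mathcal T}\frac{\varphi_t(x-\theta)}{\varphi_t(x-y)}\Big],\qquad f_\theta(y)=\mathbb E_\eta\Big[1_{\mathcal T}\frac{\varphi_t(x-\theta)}{p_t(x)}\Big].$$
By (A.1), and because $y_1+\sqrt u\,\eta\sim p_t$,
$$b_\theta(y)\le e^{-\kappa_t|\theta-y|^2},\qquad f_\theta=e^{(a(t)+o(1))d}\,b_\theta,\qquad\mathbb Ef_\theta(y_1)\le\mathbb P(\theta+\sqrt tZ\in G).\tag{A.2}$$
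Both families satisfy the hypothesis of Lemma A.1, since $|x|=O(\sqrt d)$ on $G$. For $|\theta|>d$, both $Nb_\theta$ and $f_\theta$ are at most $e^{-\kappa_td^2/4+O(d)}$. Such $\theta$ are negligible below.

In the next two lemmas, $q$ is any subprobability measure and may depend on the data.

**Lemma A.2 (Below $t_*$).** *Let $t<t_*$, and set*
$$m=\frac{\varphi_t(Y_t-y_I)}N,\qquad F_r=\int_{|\theta-y_I|>r}\varphi_t(Y_t-\theta)\,q(d\theta).$$
*Then $F_{\log d}/m\to0$ in probability. For every $\delta>0$, w.h.p. $F_{\delta\sqrt d}/m\le e^{-c(t)d}$, where $c(t)=\frac12\min(a(t)-\alpha,\ \kappa_t\delta^2)$.*

*Proof.* Apply (A.2) and Lemma A.1 with $M=e^{-\kappa_tr^2}$. W.h.p.,
$$\hat{\mathbb E}[1_{\mathcal T}F_r/m]\le\sup_\theta\sum_i\min\big(b_\theta(y_i),M\big)\le e^{-(a(t)-\alpha-o(1))d}+2d^3e^{-\kappa_tr^2}.$$
Both claims follow from Markov's inequality. ∎

**Lemma A.3 (Above $t_*$).** *Let $t>t_*$ and $R=q_t(Y_t)/p_t(Y_t)$.*

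1. *For every constant $M$, $\ \limsup\mathbb E\min(R,M)\le1$.*
2. *If $q$ is carried by $A$, then $R\to0$ in probability.*
3. *If $q$ is a probability measure on $A^c$, then $\mathbb E\min(R,1)\le1-\mathbb E\,\mathrm{TV}(q_t,p_t)+o(1)$.*

*Proof.* We have $\hat{\mathbb E}[1_{\mathcal T}R]=\int N^{-1}\sum_if_\theta(y_i)\,q(d\theta)$, and $f_\theta\le e^{(a(t)+o(1))d}=o(N/d^3)$. If $q$ is carried by a deterministic set $U$, Lemma A.1 therefore gives w.h.p.
$$\hat{\mathbb E}[1_{\mathcal T}R]\le\sup_{\theta\in U}\mathbb P(\theta+\sqrt tZ\in G)+o(1).\tag{A.3}$$
This proves part 1. The variable $|\theta+\sqrt tZ|^2$ has mean $|\theta|^2+td$ and variance $4t|\theta|^2+2t^2d$. By Chebyshev's inequality, the supremum in (A.3) over $U=A$ tends to zero. This proves part 2.

For part 3, let $k_\theta(x)=1_G(x)\varphi_t(x-\theta)/p_t(x)$ and $\Lambda=e^{a(t)d}$. Split
$$k_\theta=k_\theta^++k_\theta^-,\qquad k_\theta^+=\frac{k_\theta^2}{\Lambda+k_\theta},\qquad k_\theta^-=\frac{\Lambda k_\theta}{\Lambda+k_\theta}\le\Lambda.$$

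*The part $k^+$ is negligible.* The functions $y\mapsto\mathbb E_\eta[1_{\mathcal T}k_\theta^+]$ are bounded by $f_\theta$ and satisfy the hypothesis of Lemma A.1. Their means are at most $\mathbb E\min(1,k_\theta(\theta+\sqrt tZ)/\Lambda)$. This tends to zero uniformly in $\theta$, because
$$k_\theta(\theta+\sqrt tZ)/\Lambda\le\exp\Big(\frac{d-|Z|^2}2+\varepsilon_dd-\frac{t_nd}{2t}\Big).$$
Hence, with $\bar S=\int k_\theta^-\,q(d\theta)$, w.h.p. $\hat{\mathbb E}[1_{\mathcal T}|R-\bar S(Y_t)|]=o(1)$.

*The part $k^-$ cannot overfit.* We use Maurey's sampling argument (Pisier, 1981). Given the data, draw $\ell=\lceil d\Lambda\rceil$ independent points $\theta_j\sim q$, and put $S=\ell^{-1}\sum_jk^-_{\theta_j}$. At each $x$, the variable $S(x)$ has mean $\bar S(x)$ and variance at most $\bar S(x)/d$.

Let $\mu(\cdot)=p_t(\cdot)+\hat{\mathbb E}[1_{\mathcal T}1\{Y_t\in\cdot\}]$. Its mass is at most $2$, and $\int\bar S\,d\mu\le3$ w.h.p. by (A.3). So some choice of the $\theta_j$ has $\int|S-\bar S|\,d\mu\le\sqrt{6/d}$. Rounding the $\theta_j$ to a fixed $d^{-2}$-net of $A^c$ changes $\min(S,1)$ by $O(1/d)$.

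After rounding, $H=\min(S,1)$ belongs to a deterministic family of at most $e^{\ell d^2}$ functions. For each of them, $\hat{\mathbb E}H(Y_t)$ is an average of $N$ independent variables in $[0,1]$. By Hoeffding's inequality, it is within $1/d$ of $\int H\,dp_t$ except with probability $2e^{-2N/d^2}$. Since $a(t)<\alpha$, we have $\ell d^4=o(N)$, so w.h.p. this holds for the whole family. Therefore w.h.p.
$$\hat{\mathbb E}[1_{\mathcal T}\min(R,1)]\le\int\min(\bar S,1)\,dp_t+o(1)\le\int\min(q_t,p_t)\,dx+o(1).$$
The last integral is $1-\mathrm{TV}(q_t,p_t)$. Taking expectations proves part 3. ∎

### A.4 Proof of the Main Theorem

Write $Q=\hat q_\tau(Y)$, $p=p_\tau(Y)$ and $m=\varphi_\tau(Y-y_I)/N$. Applying (3.1) to $\hat p$ and to $p_0$ gives
$$\hat{\mathbb E}[m/Q]\le1,\qquad\hat{\mathbb E}[p/Q]\le1.\tag{A.4}$$
The level $\tau$ is independent of $(y_1,\dots,y_N,I,\eta)$, its law does not depend on $d$, and $\tau\ne t_*$ almost surely. By dominated convergence, Lemmas A.2 and A.3 therefore hold at $t=\tau$ on the events $\{\tau<t_*\}$ and $\{\tau>t_*\}$ respectively.

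**Rate.** On $\{\tau<t_*\}$, the posterior probability of $|\Theta-y_I|>\log d$ is $(F_{\log d}/m)(m/Q)$. It tends to zero in probability by Lemma A.2 and (A.4). Since $|y_I|^2/d\to s+t_n$, we get $\mathbb P(\tau<t_*,\ \Theta\notin A)\to0$.

On $\{\tau>t_*\}$, the posterior probability of $\Theta\in A$ is $R^A\cdot p/Q$, where $R^A$ is the ratio of Lemma A.3 for the restriction of $\hat q$ to $A$. It tends to zero by Lemma A.3(2) and (A.4). So the two events in part 1 agree up to vanishing probability, and Theorem 3.2 gives $\mathbb E|\hat q(A)-\beta|\to0$.

**Replication.** We may assume $\beta>0$. The density of $y_1-y_2$ is at most $(4\pi t_n)^{-d/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence
$$\mathbb P(|y_1-y_2|\le2\log d)\le\Big(\frac{2e\log^2d}{t_nd}\Big)^{d/2}=o(N^{-2}).$$
So w.h.p. the balls $B_i$ of radius $\log d$ around the $y_i$ are disjoint. Define
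$$D(\theta)=\min_i|\theta-y_i|,\qquad\psi(r)=\mathbb E\big[1_{\tau<t_*}e^{-\kappa_\tau r^2}\big],\qquad Q'=\int_{A\cap B_I}\varphi_\tau(Y-\theta)\,\hat q(d\theta).$$
The function $\psi$ is strictly decreasing, with $\psi(0)=\beta$. When the balls are disjoint, Cauchy–Schwarz, (A.4) and (A.1) give
$$\Big(\hat{\mathbb E}\big[1_{\tau<t_*}\sqrt{Q'/Q}\,\big]\Big)^2\le\hat{\mathbb E}\big[1_{\tau<t_*}Q'/m\big]\le\int_A\psi(D)\,d\hat q\le\beta\,\hat q(A)-\big(\beta-\psi(\delta)\big)\,\hat q(A\cap\{D>\delta\}).$$
By the previous step, both the left side and $\beta\,\hat q(A)$ tend to $\beta^2$ in probability. Hence $\hat q(A\cap\{D>\delta\})\to0$.

Recall that $\Theta\sim\hat q$. Outside an event of vanishing probability, $\tau<t_*$ therefore implies both $\Theta\in B_I$ and $D(\Theta)\le\delta$. The nearest training point to $\Theta$ is then $y_I$, which proves part 2.

**Generalization.** We may assume $\beta<1$. Condition on $\tau>t_*$, and let
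$$R=\frac{g_\tau(Y)}p,\qquad \tilde R=\frac Q{(1-\beta)p}=\frac{\hat q(A^c)R+R^A}{1-\beta}.$$
By Lemma A.3(1), $R$ is tight, so $\tilde R-R\to0$ in probability. Let $R_\infty$ be any subsequential limit in law. Lemma A.3(1) gives $\mathbb ER_\infty\le1$. By (A.4), the conditional mean of $1/\tilde R$ is at most one, so $\mathbb E[1/R_\infty]\le1$. Since $r+1/r\ge2$ with equality only at $r=1$, we conclude that $R\to1$ in probability.

Lemma A.3(3) now gives $\mathbb E[\mathrm{TV}(g_\tau,p_\tau)\mid\tau>t_*]\to0$. Total variation does not increase under convolution, so
$$(W(t)-\beta)\,\mathbb E\,\mathrm{TV}(g_t,p_t)\le\mathbb E\big[1_{t_*<\tau\le t}\,\mathrm{TV}(g_\tau,p_\tau)\big]\to0.$$
This proves part 3. ∎

### A.5 Near-Optimal Models and Arbitrary Schedules

**Proof of Theorem 3.4.** Let $V=q_\tau(Y)/Q$, so that $\Delta(q)=-2\,\mathbb E\log V$. Since $\mathbb EV\le1$, the variables $\log^+V$ are uniformly integrable and have mean at most one.

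*Part 1.* Split $V=V^A+V^{A^c}$ according to the two restrictions of $q$. By (3.1), $\hat{\mathbb E}V^A\le q(A)$ and $\hat{\mathbb E}V^{A^c}\le q(A^c)$. By (A.4) and Lemmas A.2 and A.3(2), $V^{A^c}\to0$ on $\{\tau<t_*\}$ and $V^A\to0$ on $\{\tau>t_*\}$.

Thus any subsequential limit in law of $V$ has conditional means at most $b/\beta$ and $(1-b)/(1-\beta)$ on these two events. Uniform integrability of $\log^+V$, Fatou's lemma and Jensen's inequality give $\limsup\mathbb E\log V\le-\mathrm{kl}(\beta\|b)$.

For equality, take $q=b\,\hat q(\cdot\mid A)+(1-b)g$, or $q=\hat q$ if $\hat q(A)\in\{0,1\}$. Then $V\ge\min(b,1-b)$. By Theorem 3.3(1), $V$ converges in probability to $b/\beta$ on the first event and to $(1-b)/(1-\beta)$ on the second.

*Part 2.* Multiply the mass of $\hat q$ on $A$ by $e^{-\sqrt d}$ and renormalize. Then $V\ge e^{-\sqrt d}$ and $q(A)\le e^{-\sqrt d}/\hat q(A^c)$.

*Part 3.* We have $\mathbb E\log^+(1/V)\le\Delta(q)/2+1=o(d)$. Together with (A.4), this gives $d^{-1}\log^+(m/q_\tau(Y))\to0$ in probability. By Lemma A.2, $F_{\delta\sqrt d}/m\le e^{-c(\tau)d}$ w.h.p. on $\{\tau<t_*\}$, where $c(\tau)>0$. So the posterior probability $F_{\delta\sqrt d}/q_\tau(Y)$ tends to zero on that event. ∎

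**Proof of Proposition 3.5.** Since $t\operatorname{div}h_q$ is the trace of the posterior covariance, for $t_n<t\le T$ we have
$$\min(1,2t_n/T)\,\hat{\mathbb E}|\Theta_t-y_I|^2\le e_q(t)\le2\,\hat{\mathbb E}|\Theta_t-y_I|^2.$$
Under the model $\hat p$, given $I=i$, the posterior weight of the index $j$ is at most $\big(\varphi_t(Y_t-y_j)/\varphi_t(Y_t-y_i)\big)^{1/2}$. With $r=|y_i-y_j|$, the mean of this bound is
$$\exp\Big(-\frac{r^2}{4t}+\frac{ur^2}{8t^2}\Big)\le e^{-r^2/(8T)}.$$
Use the lower bound on $e_q$ and the upper bound on $e_{\hat p}$ in the inequality $J(q)\le J(\hat p)$. ∎
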